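\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\hat{\mathcal{L}}}

\title{Two-sided inference on the local effective dimension\\
up to a minimal perturbation of the signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian sequence model with known noise level $\varepsilon$, the local
effective dimension of a signal can be controlled from one side, but not from both
sides uniformly over $\ell_2$ (Belitser, 2024). We quantify this failure. The error
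of a reported dimension is measured by the distance from the true signal to the set
of signals that have exactly this effective dimension. For every family of $M$
admissible dimensions, with $M$ large, the minimax error is of order
$\varepsilon\sqrt{\log M}$, wherever these dimensions are located. The upper bound
needs no condition on the signal. It is attained by Belitser's posterior at the
critical penalty constant, which his one-sided results leave out. The lower bound
persists if a list of $M^{1-\gamma}$ dimensions may be reported, for any fixed
$\gamma\in(0,1)$. For dyadic dimensions we find the exact asymptotic constant. When
all dimensions are admissible, we give an estimator which, with prescribed
probability, does not overshoot the effective dimension $d$ and has error
$O(\varepsilon\sqrt{\log 2d})$. Finally, the logarithm remains on Sobolev-type
classes, also under self-similarity with a small enough constant.
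\end{abstract}

\section{Introduction}

We work in the Gaussian sequence model
\begin{equation}\label{model}
X_i=\theta_i+\varepsilon\xi_i,\qquad
\xi_i\overset{\rm ind}{\sim}\mathrm N(0,1),\qquad i\in\NN=\{1,2,\ldots\},
\end{equation}
with unknown $\theta\in\ell_2$ and known $\varepsilon>0$. For a weight $\tau>0$, the
cost of keeping only the first $d$ observations is
\[
r_\tau(d,\theta)=\sum\nolimits_{i>d}\theta_i^2+\tau d\varepsilon^2 ,
\]
which for $\tau=1$ is the quadratic risk of the projection estimator. Let
$\cD\subseteq\NN$ be a nonempty set of admissible dimensions. Following Belitser
\cite{Bel}, we call the minimizer $d_\tau=d_\tau(\theta)$ of $r_\tau(\cdot,\theta)$
over $\cD$ the \emph{local effective dimension} of $\theta$. In case of ties we take
the smallest one. The sets $\Theta_d=\{\theta\in\ell_2:d_\tau(\theta)=d\}$,
$d\in\cD$, cut $\ell_2$ into disjoint \emph{slices}.

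For $\cD=\NN$, Belitser constructs a posterior for the dimension which depends on a
penalty constant $A$. Uniformly over $\ell_2$, it controls the overshoot of $d_\tau$
if $A>1+\tau$ and the undershoot if $A<1+\tau$. He also shows that no estimator
controls both within a bounded margin, and he recovers two-sided control under a head
or a tail condition on $\theta$.

The two signals in his lower bound have very different effective dimensions, but they
are less than $\varepsilon$ apart. This leaves room for a strong positive result: an
estimator might always report the exact effective dimension of \emph{some} signal
within $O(\varepsilon)$ of the truth. The loss that expresses this is
\begin{equation}\label{rho}
\rho(\theta,d)=\inf\{\|\theta'-\theta\|:\theta'\in\Theta_d\},
\end{equation}
the distance from the signal to the reported slice. As in numerical analysis
\cite{Wil}, we call it the \emph{backward error}. If $\theta$ is known to be one of
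two given signals, the likelihood ratio test has mean squared backward error
$O(\varepsilon^2)$. So no two-point argument can rule out such a result.

We show that it is false, and we determine what is true instead. For \emph{every} set
$\cD$ of $M\ge M_0(\tau)$ dimensions,
\[
\inf_{\tilde d}\sup_{\theta\in\ell_2}\EE_\theta\rho^2(\theta,\tilde d)
\asymp(1+\tau^{-1})\,\varepsilon^2\log M ,
\]
with absolute constants. The upper bound is attained by Belitser's posterior with
$A=1+\tau$, and gives two-sided inference without head or tail conditions. For
$\cD=\{1,\ldots,N\}$, the perturbation needed is thus of size
$\varepsilon\sqrt{\log N}$, whereas estimating $(\theta_1,\ldots,\theta_N)$ costs
$\varepsilon\sqrt N$. The main result is the lower bound, which also covers lists of
$M^{1-\gamma}$ dimensions and margins around the reported dimension. For
$\cD=\{2,4,\ldots,2^M\}$ we obtain the exact asymptotic constant.

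Most work on nested models measures a selection rule by its risk. There the order is
a great help: the regret bounds of Kneip \cite{Kne} and of Bellec and Yang \cite{BY}
do not depend on $M$ at all. For the backward error, by contrast, no arrangement of
the dimensions improves on the order given by a union bound. Apart from \cite{Bel},
the closest work is that of Rohde and D\"umbgen \cite{RD}, who construct confidence
sets for the optimal nested model and bound the risks of their members. Cui and Yang
\cite{CY} give confidence sets for the models of nearly optimal risk, and Kim and
Ramdas \cite{KR} treat minimax confidence sets for the best of several unordered
candidates. These results concern risks and risk gaps. We are not aware of earlier
bounds for the loss \eqref{rho}. Considering the values of a functional over a
neighborhood of the truth is also the idea behind Donoho's one-sided inference
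\cite{Don}.

Section \ref{sec_post} recalls the posterior and fixes the notation. The results are
stated in Section \ref{sec_main} and applied to smoothness classes in Section
\ref{sec_smooth}. Section \ref{sec_proofs} contains the proofs.

\section{The posterior at the critical penalty}\label{sec_post}

We write $\|\cdot\|$ for the $\ell_2$-norm and $\theta_B$ for the restriction of
$\theta$ to $B\subset\NN$. A \emph{block} $B=(k,k']$ is a set of consecutive integers,
and its \emph{mean energy} is $a_B=\|\theta_B\|^2/(|B|\varepsilon^2)$. Put
\[
\sigma^2=(1+\tau^{-1})\varepsilon^2,\qquad
F_\theta(d)=\sum_{i\le d}\Big(\frac{\theta_i^2}{\varepsilon^2}-\tau\Big),\qquad
Y_i=\frac{X_i^2}{\varepsilon^2}-1-\tau,\qquad S(d)=\sum_{i\le d}Y_i .
\]
Then $\EE_\theta S(d)=F_\theta(d)$, and $d_\tau(\theta)$ is the smallest maximizer of
$F_\theta$ over $\cD$. If $d$ is any maximizer of $F_{\theta'}$ over $\cD$, an
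arbitrarily small increase of $|\theta'_d|$ makes it the smallest one. Ties can
therefore be ignored in \eqref{rho}. To allow a margin $n\ge0$ in the dimension, as in
\cite{Bel}, we also use
\[
\rho_n(\theta,d)=\min\{\rho(\theta,d'):d'\in\cD,\ |d'-d|\le n\}.
\]

The empirical Bayes posterior of \cite{Bel} gives to $d$ a mass proportional to
$\exp\{\frac12\sum_{i\le d}(\varepsilon^{-2}X_i^2-A)\}$. Here
$A=\log(\kappa+1)+2\varkappa$ is determined by the prior parameters $\kappa>e-1$ and
$\varkappa>0$. We restrict the posterior to $\cD$ and take $A=1+\tau$:
\begin{equation}\label{post}
\PP(D=d|X)=\frac{e^{S(d)/2}}{\sum_{k\in\cD}e^{S(k)/2}},\qquad d\in\cD .
\end{equation}
The denominator is finite, since $S(d)/d\to-\tau$ almost surely. Let $\hat d$ be the
smallest mode of \eqref{post}. For $\tau=1$ this is the dimension selected by
Mallows' $C_p$.

\begin{remark}
The choice $A=1+\tau$ is forced. Let $\cD=\NN$, let $A>1$ be any other fixed value,
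and take $\theta_i^2=\tau'\varepsilon^21\{i\le N\}$ with $\tau'$ strictly between
$\tau$ and $A-1$. Apply the one-sided bounds of \cite{Bel} with a weight strictly
between $\tau'$ and $A-1$. They give $D=O_\PP(1)$ if $A>1+\tau$, and
$D\ge N-O_\PP(1)$ if $A<1+\tau$. In both cases
$\rho^2(\theta,D)\ge(1-o_\PP(1))(\sqrt{\tau'}-\sqrt\tau)^2\varepsilon^2N$ as
$N\to\infty$.
\end{remark}

\section{Two-sided inference up to a perturbation of the signal}\label{sec_main}

We begin with a lemma that moves a signal into a given slice. Its blocks are those of
the pool-adjacent-violators construction in isotonic regression \cite{BBBB}.

\begin{lemma}\label{lem_blocks}
Let $\theta\in\ell_2$ and $t\in\cE\subseteq\NN$. There are two finite, possibly empty,
families of blocks with endpoints in $\cE$, the right blocks $B_1=(t,k_1]$,
$B_2=(k_1,k_2],\ldots$ and the left blocks $B'_1=(k'_1,t]$, $B_2'=(k_2',k_1'],\ldots$,
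such that
\[
a_{B_1}\ge a_{B_2}\ge\cdots>\tau,\qquad a_{B'_1}\le a_{B'_2}\le\cdots<\tau .
\]
Moreover, there is $\theta'\in\ell_2$ such that $t$ maximizes $F_{\theta'}$ over $\cE$
and
\begin{equation}\label{repair}
\|\theta'-\theta\|^2=\varepsilon^2\sum\nolimits_B|B|(\sqrt{a_B}-\sqrt\tau)^2 ,
\end{equation}
where the sum is over both families. If $\cE=\cD$ and $t\le d_\tau(\theta)$, all
blocks lie in $[1,d_\tau(\theta)]$.
\end{lemma}

The first theorem says that the posterior avoids the slices that are far from the
signal, on either side of $d_\tau$.

\begin{theorem}[\bf upper bound]\label{th_upper}
Let $n\ge0$ and let $I\subseteq\cD$ have diameter at most $n$. For all
$\theta\in\ell_2$ and $d\in I$,
\[
\EE_\theta\PP(D\in I|X)\le3\exp\Big\{-\frac{\rho_{2n}^2(\theta,d)}{400\sigma^2}\Big\}.
\]
The same bound holds for $\PP_\theta(\hat d\in I)$.
\end{theorem}

Taking singletons and summing over $d$ gives a bound that is local in $\theta$.

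\begin{corollary}\label{cor_local}
Let $N(\theta)=r_\tau(d_\tau,\theta)/(\tau\varepsilon^2)$. There is $C_\tau$, depending
only on $\tau$, such that for all $\theta\in\ell_2$
\[
\EE_\theta\EE[\rho^2(\theta,D)|X]\le800\,\sigma^2\log(12N(\theta)+C_\tau).
\]
The same bound holds for $\EE_\theta\rho^2(\theta,\hat d)$.
\end{corollary}

We turn to the main result. A set $\cS=\{s_1<\cdots<s_M\}\subseteq\cD$ divides $\cD$
into the \emph{cells} $\cD\cap(s_j,s_{j+1}]$, $0\le j\le M$, where $s_0=0$ and
$s_{M+1}=\infty$.

\begin{theorem}[\bf lower bound]\label{th_lower}
For every $\gamma\in(0,1)$ there is $c_\gamma>0$, depending only on $\gamma$, with the
following property. Let $\cS\subseteq\cD$ be any set of $M\ge M_0(\gamma,\tau)$ points.
Let $\cL=\cL(X)\subseteq\cD$ be any data-dependent set that meets at most
$M^{1-\gamma}$ cells. Then there is $\theta\in\ell_2$, with $\theta_i=0$ for $i>s_M$,
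such that
\[
\PP_\theta\big(\rho^2(\theta,d)\le c_\gamma\sigma^2\log M
\text{ for some }d\in\cL\big)\le M^{-\gamma/8}.
\]
\end{theorem}

For example, let $\cS=\cD=\{1,\ldots,N\}$ and $\gamma=0.01$. For any rule that reports
$N^{0.99}$ dimensions there is a signal at which, with probability tending to one, all
of them are wrong. They stay wrong after every perturbation of the signal smaller than
a constant times $\varepsilon\sqrt{\log N}$. Theorems \ref{th_upper} and
\ref{th_lower} together give the minimax rate for every family and every margin.

\begin{corollary}\label{cor_minimax}
Let $\cD$ be finite and $n\ge0$. Let $M$ be the largest number of points of $\cD$ with
pairwise distances greater than $n$. If $M\ge M_0(\tau)$, then
\[
c\,\sigma^2\log M\le\inf_{\tilde d}\sup_{\theta\in\ell_2}
\EE_\theta\rho_n^2(\theta,\tilde d)\le400\,\sigma^2\log(12M),
\]
where $c>0$ is an absolute constant. The upper bound is attained by $\hat d$ and by a
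draw from \eqref{post}, neither of which depends on $n$.
\end{corollary}

\begin{remark}
For $\cD=\{1,\ldots,N\}$ and integer $n$ we have $M=\lceil N/(n+1)\rceil$. So a margin
$N^{1-\gamma}$ does not change the order of the backward error. A relative margin does.
For the loss $\rho^2_{d/2}(\theta,d)$, the minimax risk is of order
$\sigma^2\log\log N$ as $N\to\infty$. The proof is that of Corollary
\ref{cor_minimax}, with the sets $I=\cD\cap[(5/4)^j,(5/4)^{j+1})$ in Theorem
\ref{th_upper} and with $\cS$ the powers of $2$ in $\cD$ in Theorem \ref{th_lower}.
\end{remark}

Next we consider dyadic dimensions, as in the choice of a wavelet resolution level.
Here \eqref{post} cannot be improved even by a constant factor.

\begin{theorem}[\bf exact constant]\label{th_exact}
Let $\cD=\{2,4,\ldots,2^M\}$ and $\varrho_M^2=(2+\tau^{-1})\varepsilon^2\log M$. For
fixed $\tau>0$ and $\delta\in(0,1)$, as $M\to\infty$,
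\begin{align}
\sup_{\theta\in\ell_2}\EE_\theta\PP\big(\rho^2(\theta,D)\ge(1+\delta)\varrho_M^2\big|X\big)
&\to0,\label{exact_up}\\
\sup_{\tilde d}\inf_{\theta\in\ell_2}
\PP_\theta\big(\rho^2(\theta,\tilde d)\le(1-\delta)\varrho_M^2\big)&\to0.\label{exact_low}
\end{align}
The analogue of \eqref{exact_up} holds for $\hat d$.
\end{theorem}

For $\tau=1$, Mallows' $C_p$ is thus asymptotically minimax in the sense of
\eqref{exact_up} and \eqref{exact_low}, with squared backward error
$3\varepsilon^2\log M$. We do not know the exact constant for $\cD=\{1,\ldots,N\}$.

Finally, let $\cD=\NN$. The quantity $N(\theta)$ in Corollary \ref{cor_local} can be
much larger than $d_\tau(\theta)$. Another estimator has a bound in terms of
$d_\tau(\theta)$ alone, and at the same time controls the overshoot with no margin.

\begin{theorem}[\bf overshoot control]\label{th_oneside}
Let $\cD=\NN$ and $\alpha\in(0,1/2)$. There is an estimator $\check d$ such that, for
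all $\theta\in\ell_2$, $\PP_\theta(\check d>d_\tau)\le\alpha$ and
\[
\PP_\theta\big(\check d\le d_\tau\ \text{ and }\
\rho^2(\theta,\check d)\le C\sigma^2\log(2d_\tau/\alpha)\big)\ge1-2\alpha ,
\]
where $C$ is an absolute constant.
\end{theorem}

The order $\log d_\tau$ is optimal, by Theorem \ref{th_lower} with
$\cS=\{1,\ldots,N\}$, whose signal has $d_\tau\le N$.

\section{Relation to smoothness scales}\label{sec_smooth}

Let $\cD=\NN$. For $s,Q,\alpha_0,N_0>0$ and $R_0>1$, consider the Sobolev-type tail
class and its self-similar part \cite{SVZ}, in the form used in \cite{Bel}:
\begin{align*}
T_s(Q)&=\Big\{\theta\in\ell_2:\sum\nolimits_{i>m}\theta_i^2\le Qm^{-2s}
\text{ for all }m\in\NN\Big\},\\
\Theta_{ss}&=\Big\{\theta\in T_s(Q):\sum\nolimits_{i=m}^{\lceil R_0m\rceil}\theta_i^2
\ge\alpha_0Qm^{-2s}\text{ for all integers }m\ge N_0\Big\}.
\end{align*}
It is shown in \cite{Bel} that on $\Theta_{ss}$ the effective dimension can be located
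up to a constant factor. For the backward error, self-similarity with a small constant
$\alpha_0$ brings no gain in order.

\begin{corollary}\label{cor_smooth}
Fix $\tau,s,Q,N_0,R_0$ and $\alpha_0<(1-R_0^{-2s})/7$. If
$\Theta_{ss}\subseteq\Theta\subseteq T_s(Q)$, then, as $\varepsilon\to0$,
\[
\inf_{\tilde d}\sup_{\theta\in\Theta}\EE_\theta\rho^2(\theta,\tilde d)
\asymp\varepsilon^2\log(1/\varepsilon).
\]
The rate is attained by $\hat d$, which depends on none of the parameters of the class.
\end{corollary}

\section{Proofs}\label{sec_proofs}

By rescaling we take $\varepsilon=1$, except in the proof of Corollary
\ref{cor_smooth}. We write $F=F_\theta$ and $F'=F_{\theta'}$.

\begin{proof}[Proof of Lemma \ref{lem_blocks}]
Put $k_0=t$. Given $k_j$, stop if $a_{(k_j,k]}\le\tau$ for all $k\in\cE$ with $k>k_j$.
Otherwise let $k_{j+1}$ maximize $a_{(k_j,k]}$ over these $k$. A maximizer exists
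because $\theta\in\ell_2$. Maximality of $a_{B_j}$ gives $a_{B_{j+1}}\le a_{B_j}$, and
the process stops because $\tau(k_j-t)\le\|\theta\|^2$. The left blocks are constructed
in the same way, minimizing the mean energy as long as it is less than $\tau$.

On each block put $\theta'_B=\sqrt{\tau/a_B}\,\theta_B$, or $\theta_i'=\sqrt\tau$ if
$a_B=0$. Elsewhere put $\theta'=\theta$. Then \eqref{repair} holds, and $F'$ equals
$F'(t)$ at all block endpoints. At the other points of $\cE$ we have $F'\le F'(t)$:
inside a block by its extremality, and beyond the last block by the stopping rule.

Let $\cE=\cD$ and suppose that $k_{j-1}\le d_\tau<k_j$. Then
$a_{(d_\tau,k_j]}\le\tau<a_{B_j}$. Hence $k_{j-1}<d_\tau$ and
$a_{(k_{j-1},d_\tau]}>a_{B_j}$, which contradicts maximality.
\end{proof}

The upper bounds use two facts. For a block $B$, let $Y_B=\sum_{i\in B}Y_i$ if
$a_B<\tau$, and $Y_B=-\sum_{i\in B}Y_i$ if $a_B>\tau$. If $a_B=\tau$, either sign may be
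taken. The first fact is that, for $0\le u\le1/4$,
\begin{equation}\label{mgf}
\frac{\log\EE_\theta e^{uY_B}}{|B|}
\le-\frac{u|a_B-\tau|}{1+2u}+\frac{(1+2\tau)u^2}{1-2u}
\le-\frac23u|a_B-\tau|+4(1+\tau)u^2 .
\end{equation}
Indeed, $\log\EE_\theta e^{bX_i^2}=b\theta_i^2/(1-2b)-\frac12\log(1-2b)$ for $b<1/2$.
In the two cases $a_B\le\tau$ and $a_B\ge\tau$, the left side of \eqref{mgf} is
therefore, respectively,
\begin{align*}
\tfrac{ua_B}{1-2u}-\tfrac12\log(1-2u)-u(1+\tau)
&\le-u(\tau-a_B)+\tfrac{(1+2\tau)u^2}{1-2u},\\
u(1+\tau)-\tfrac{ua_B}{1+2u}-\tfrac12\log(1+2u)
&\le-\tfrac{u(a_B-\tau)}{1+2u}+(1+2\tau)u^2 .
\end{align*}

For the second fact, take the blocks of Lemma \ref{lem_blocks} with $\cE\subseteq\cD$.
Let $w_B\ge0$ be weights that do not increase along either family, with
$h=2(w_{B_1}+w_{B_1'})\le1$. A missing block has weight zero. Summation by parts gives
\begin{equation}\label{abel}
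T:=\sum\nolimits_Bw_BY_B=\tfrac12\sum\nolimits_kh_k\big(S(t)-S(k)\big),
\qquad h_k\ge0,\quad\sum\nolimits_kh_k=h ,
\end{equation}
where $k$ runs over the points $k_j$ and $k_j'$. For finite $I\subseteq\cD$ let
$R=\sum_{d\in I}e^{(S(d)-S(t))/2}$. Both $\PP(D\in I|X)$ and $1\{\hat d\in I\}$ are at
most $1$, and at most $Re^{(S(t)-S(k))/2}$ for every $k\in\cD$. Taking a geometric mean
of these bounds, we get
\begin{equation}\label{compare}
\max\big\{\PP(D\in I|X),\,1\{\hat d\in I\}\big\}\le R^he^T .
\end{equation}
This extends the comparison with a single dimension used in \cite{Bel} to a mixture of
comparisons on both sides of $t$.

\begin{proof}[Proof of Theorem \ref{th_upper}]
Let $t$ maximize $F$ over $I$, and apply Lemma \ref{lem_blocks} with
$\cE=\{t\}\cup\{k\in\cD:|k-t|>n\}$. Then $F'$ has a maximizer over $\cD$ within $n$ of
$t$, hence within $2n$ of $d$. So $\rho_{2n}^2(\theta,d)$ is at most the sum in
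\eqref{repair}. Choose
\begin{equation}\label{weights}
w_B=\min\Big\{\frac{|a_B-\tau|}{132(1+\tau)},\frac1{32}\Big\},
\end{equation}
so that $h\le1/8$. Since
$(\sqrt a-\sqrt\tau)^2\le\min\{(a-\tau)^2/\tau,|a-\tau|\}$ for $a\ge0$,
\begin{equation}\label{gain}
\frac13\sum\nolimits_B|B|w_B|a_B-\tau|
\ge\frac{\rho^2_{2n}(\theta,d)}{400\sigma^2}.
\end{equation}

Let $Z=\max_{k\in I}(S(k)-S(t))$. By the choice of $t$, each difference $S(k)-S(t)$
with $k\in I\setminus\{t\}$ is $Y_B$ for the block $B$ between $k$ and $t$. So
\eqref{mgf} gives $\EE_\theta e^{2h(S(k)-S(t))}\le e^{16(1+\tau)h^2n}$. On each side of
$t$, these exponentials divided by their means form a martingale. The maximal
inequality yields
\[
\PP_\theta\big(2hZ>16(1+\tau)h^2n+y\big)\le2e^{-y},\qquad y\ge0,
\]
and hence $\EE_\theta e^{hZ}\le3e^{8(1+\tau)h^2n}$. Next, $R\le(n+1)e^{Z/2}$ and
$(n+1)^{2h}\le e^{2h\sqrt n}\le e^{1+h^2n}$. The blocks $B_1$ and $B_1'$, if present,
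are longer than $n$, so $h^2n\le8\sum_B|B|w_B^2$. Therefore
\[
\EE_\theta R^{2h}\le3e\exp\Big\{72(1+\tau)\sum\nolimits_B|B|w_B^2\Big\}.
\]
By the Cauchy--Schwarz inequality and \eqref{mgf} with $u=2w_B$,
\[
\EE_\theta R^he^T\le\sqrt{3e}\,
\exp\Big\{\sum\nolimits_B|B|w_B\big(-\tfrac23|a_B-\tau|+44(1+\tau)w_B\big)\Big\}.
\]
As $44(1+\tau)w_B\le|a_B-\tau|/3$, the claim follows from \eqref{compare} and
\eqref{gain}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_local}]
Write $N=N(\theta)$, so that $\sum_{i>d_\tau}\theta_i^2=\tau(N-d_\tau)$. If $d>4N$,
comparison of $d$ with $d_\tau$ gives
\[
\rho(\theta,d)\ge\sqrt{\tau(d-d_\tau)}-\sqrt{\tau(N-d_\tau)}
\ge\tfrac12\sqrt{\tau(d-d_\tau)}\ge\tfrac14\sqrt{3\tau d}.
\]
By Theorem \ref{th_upper} with $n=0$, the mean of $e^{\rho^2(\theta,D)/(800\sigma^2)}$
is at most $3\sum_de^{-\rho^2(\theta,d)/(800\sigma^2)}\le12N+C_\tau$. Apply Jensen's
inequality. The argument for $\hat d$ is the same.
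\end{proof}

To treat an arbitrary set $\cS$ in Theorem \ref{th_lower}, we first find a large subset
that is well separated at every scale. A \emph{splitting tree} on a finite set
$\Lambda\subset\mathbb R$ is a binary tree of subsets of $\Lambda$, with root $\Lambda$
and singletons as leaves, in which every inner node $v$ is the union of a left child
and a right child lying entirely to its right. Let $\Delta_v$ be the diameter of $v$,
and $g_v$ the distance between its children. The next lemma is a version for the line
of the metric Ramsey theorem of Bartal, Linial, Mendel and Naor \cite{BLMN}. The proof
uses the ball-growing argument of that literature; see also \cite{Bar}.

\begin{lemma}\label{lem_tree}
Let $m\in\NN$. Every finite nonempty $U\subset\mathbb R$ has a subset $\Lambda$ with
$|\Lambda|\ge|U|^{1-1/m}$ and with a splitting tree in which $g_v\ge\Delta_v/(16m)$ for
all inner nodes $v$.
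\end{lemma}

\begin{proof}
Let $\Delta$ be the diameter of $U$, and let $\mu(U)$ be the largest number of points of
$U$ in a closed interval of length $\Delta/4$. The function $\mu$ is monotone under
inclusion and $\mu(U)\le|U|$. We show by induction on $|U|$ that one can achieve
$|\Lambda|\ge|U|\mu(U)^{-1/m}$. This is clear for $|U|=1$.

Let $|U|\ge2$ and $r_j=(m+j)\Delta/(16m)$ for $0\le j\le m$. Put
$U_j=U\cap[x-r_j,x+r_j]$, where $x$ is chosen to maximize $|U_0|$. Then
$|U_m|\le\mu(U)$, and $|U_j|/|U_{j-1}|\le(|U_m|/|U_0|)^{1/m}$ for some $j\ge1$. The set
$U_{j-1}$ has diameter at most $\Delta/4$, so $\mu(U_{j-1})\le|U_0|$. Consequently,
\[
|U_{j-1}|\,\mu(U_{j-1})^{-1/m}\ge|U_j|\,|U_m|^{-1/m}\ge|U_j|\,\mu(U)^{-1/m}.
\]
Let $U_-$ and $U_+$ be the parts of $U\setminus U_j$ to the left and to the right of
$x$. Apply the induction hypothesis to the nonempty sets among $U_-,U_{j-1},U_+$, all of
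which are proper subsets of $U$. The resulting subsets have together at least
$|U|\mu(U)^{-1/m}$ points, and their mutual distances exceed $\Delta/(16m)$. Joining
their trees by one or two new nodes completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_lower}]
Put $\eta=\gamma/8$, $m=\lceil1/\eta\rceil$, $K=16m$ and $\beta=\eta/(576K^2)$.
Throughout, $M$ is large enough in terms of $\gamma$ and $\tau$.

\emph{Step 1: the prior.} Keep every $\lceil M^\eta\rceil$-th point of $\cS$, starting
with the first, and apply Lemma \ref{lem_tree}. We obtain $\Lambda\subseteq\cS$ with
$|\Lambda|\ge M^{1-2\eta}/2$ and a splitting tree in which
$g_v\ge\max\{M^\eta,\Delta_v/K\}$. In particular, the diameter of a child of $v$ is at
most $(1-1/K)\Delta_v$.

Independently at each inner node $v$, choose one \emph{favored} child, the child $u$
being chosen with probability $q_u=|u|/|v|$. Let $p_v\le1/2$ be the smaller of these two
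probabilities, and put
\[
\ell_v=\log(1/p_v)\in[\log2,\log M],\qquad H_v=\sqrt{\beta(1+\tau)\Delta_v\ell_v}.
\]

We now define the energies $x_i=\theta_i^2$. Let $x_i=2\tau$ for $i\le\min\Lambda$ and
$x_i=0$ for $i>\max\Lambda$. Call a block $(s,s']$ between consecutive points of
$\Lambda$ a \emph{gap}. It separates the children of exactly one node $v$, and has
length $g_v$. On its first $\lfloor g_v/2\rfloor$ coordinates, the \emph{lower half},
put $x_i=0$. On the remaining coordinates, the \emph{upper half}, start from
$x_i=\tau g_v/\lceil g_v/2\rceil\in[7\tau/4,2\tau]$. At this stage $F$ is constant on
$\Lambda$.

Each inner node $v$ receives up to three \emph{private} blocks, each of length
$\lfloor\Delta_v/(6K^2)\rfloor\ge\Delta_v/(12K^2)$. One lies in the upper half of its
own gap. The others lie in the upper halves of the gaps immediately to the left and to
the right of $v$, when these exist. All private blocks can be chosen disjoint. Indeed,
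the gap of $v$ serves only $v$, the rightmost branch of its left child, and the leftmost
branch of its right child. The diameters of these nodes add up to at most
$2K\Delta_v\le2K^2g_v$, so the total length required is at most $g_v/3$.

For each $v$, subtract energy $H_v$ from the private block of $v$ immediately to the left
of the child that is not favored. Add energy $H_v$ to the private block of $v$
immediately to the right of that child. Spread these amounts evenly over the blocks, and
skip a block that does not exist. The change per coordinate is at most
$12K^2(\beta(1+\tau)M^{-\eta}\log M)^{1/2}\le\tau/4$. So $x_i\in[3\tau/2,3\tau]$ on all
upper halves. For $s\in\Lambda$, let $\mathcal V(s)$ be the set of inner nodes $v\ni s$
whose favored child does not contain $s$. By construction,
\begin{equation}\label{profile}
F(s)=\text{const}-\sum\nolimits_{v\in\mathcal V(s)}H_v,\qquad s\in\Lambda,
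\end{equation}
where the constant does not depend on $s$. Finally, let $\theta_i=\pm\sqrt{x_i}$ with
independent uniform signs.

\emph{Step 2: the errors at different nodes add up.} Define $\pi:\cD\to\Lambda$ by
sending the lower half of a gap $(s,s']$ to $s$ and the upper half to $s'$. Points not in
a gap are sent to the nearer end of $\Lambda$. Put
$W(s)=\sum_{v\in\mathcal V(s)}\ell_v$. We claim that, for any fixed $c>0$ and large $M$,
\begin{equation}\label{cost}
\rho^2(\theta,d)\le c\,\sigma^2\log M\quad\Longrightarrow\quad
W(\pi(d))\le384Kc\beta^{-1}\log M .
\end{equation}
Choose $\theta'=\theta+z$ such that $\|z\|^2\le2c\sigma^2\log M$ and $d$ maximizes $F'$
over $\cD$. Let $s=\pi(d)$. If $d>s$, then $\theta_i^2\le\tau/2$ on $(s,d]$, and there
$\theta_i'^2\le\tau+2z_i^2$. If $d<s$, then on $(d,s]$ we have
$\frac32\tau\le\theta_i^2\le\frac32\theta_i'^2+3z_i^2$, so
$\theta_i'^2\ge\tau-2z_i^2$. In either case $F'(d)\le F'(s)+2\|z\|^2$. Hence
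$F'(k)-F'(s)\le2\|z\|^2$ for all $k\in\Lambda$.

Let $v\in\mathcal V(s)$, and let $k$ be the leaf reached from $v$ by following favored
children. By \eqref{profile}, $F(k)-F(s)\ge H_v$. With $J_v=(\min v,\max v]$, it follows
that
\[
H_v\le2\|z\|^2+\sum_{i\in J_v}|\theta_i'^2-\theta_i^2|
\le3\|z\|^2+2\sqrt{3\tau}\sum_{i\in J_v}|z_i| .
\]
Since $H_v^2\ge\beta M^\eta\log2$, we have $3\|z\|^2\le H_v/2$. For the unit vector
$e_v=1_{J_v}/\sqrt{\Delta_v}$ and $|z|=(|z_i|)_i$, this gives
\[
\langle e_v,|z|\rangle^2\ge\frac{H_v^2}{48\tau\Delta_v}=\frac{\beta\sigma^2\ell_v}{48}.
\]
The nodes containing $s$ are nested. For two of them that are $j$ generations apart,
$\langle e_u,e_v\rangle\le(1-1/K)^{j/2}\le(1-1/(2K))^j$. The Gram matrix of these vectors
thus has row sums at most $4K$, whence
$\sum_{v\in\mathcal V(s)}\langle e_v,|z|\rangle^2\le4K\|z\|^2$. This proves \eqref{cost}.

\emph{Step 3: the data say little about each node.} Let $f_x$ be the density of
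$\pm\sqrt x+\xi_1$, with a uniform sign. For $x,y\in[3\tau/2,3\tau]$,
\begin{equation}\label{chi}
\int f_x^2/f_y\le\exp\{2(x-y)^2/(1+\tau)\}.
\end{equation}
If $\tau\ge1/3$, joint convexity of $(f,g)\mapsto f^2/g$ bounds the integral by
$\exp\{(\sqrt x-\sqrt y)^2\}\le\exp\{(x-y)^2/(6\tau)\}$, which suffices. If $\tau<1/3$,
then $x,y\le1$ and $f_y\ge e^{-1/2}f_0$. From $\int f_xf_y/f_0=\cosh\sqrt{xy}$ we get
\[
\int\frac{f_x^2}{f_y}-1\le e^{1/2}\sum_{k\ge1}\frac{(x^k-y^k)^2}{(2k)!}
\le e^{1/2}(x-y)^2\sum_{k\ge1}\frac{k^2}{(2k)!}\le\frac32(x-y)^2,
\]
which again suffices.

From now on, $\EE$ refers to the joint law of $\theta$ and $X$. The choice at $v$ affects
only the observations in the private blocks of $v$. So the choices are independent given
$X$, and the posterior probabilities at different nodes are independent random variables.
Let $\Pi_u$ be the posterior probability that the child $u$ is favored.

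Fix $v$ and write $p=p_v$. Let $P_1$ be the density of the private observations of $v$
when a child of prior probability $p$ is favored, and $P_0$ the density when the other
child is. The squared differences of the energies in these two cases sum to at most
$6H_v^2\cdot12K^2/\Delta_v$. By \eqref{chi},
$\int P_1^2/P_0\le e^{144K^2\beta\ell_v}=p^{-\eta/4}$. For the first of these children,
convexity gives
\[
\EE\Pi_u^2=p^2\int\frac{P_1^2}{pP_1+(1-p)P_0}\le p^{2-\eta/4}.
\]
Both children therefore have $\EE\Pi_u=q_u$ and
$\operatorname{Var}\Pi_u\le p^2(p^{-\eta/4}-1)$.

\emph{Step 4: no short list contains a good leaf.} Choose $b\ge2$ such that
$2^{3-b}\le(2^\eta-1)/2$. For a child $u$ of $v$ put $\zeta_u=\Pi_u+(1-\Pi_u)p_v^b$. Then
\[
Z_s:=\EE[e^{-bW(s)}|X]=\prod\nolimits_{u\ni s,\ u\ne\Lambda}\zeta_u ,
\]
a product of independent factors. As $\zeta_u^2\le\Pi_u^2+p^b$ and $q_u\ge p$, summation
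over the two children of $v$ gives
\[
\sum\nolimits_uq_u^{\eta-1}\EE\zeta_u^2
\le1-p+p^{1+\eta}\big[1+2(p^{-\eta/4}-1)+2p^{b-2}\big]\le1 .
\]
For the last step, note that $2(p^{-\eta/4}-1)$ and $2p^{b-2}$ are each at most
$(p^{-\eta}-1)/2$, the first by convexity and the second by the choice of $b$. Apply this
inequality at all nodes, from the leaves upwards. Since $\prod_{u\ni s}q_u=1/|\Lambda|$,
we obtain
\[
\sum\nolimits_{s\in\Lambda}\EE Z_s^2\le|\Lambda|^{\eta-1}\le2M^{3\eta-1}.
\]

Take $c_\gamma=\beta\eta/(384Kb)$. The map $\pi$ takes at most two values on each cell, so
$|\pi(\cL)|\le2M^{1-8\eta}$. By \eqref{cost} and the inequalities of Markov and
Cauchy--Schwarz, the prior average of the probability in the theorem is at most
\[
M^\eta\,\EE\sum_{s\in\pi(\cL)}Z_s
\le M^\eta\big(2M^{1-8\eta}\big)^{1/2}\big(2M^{3\eta-1}\big)^{1/2}
=2M^{-3\eta/2}\le M^{-\eta}.
\]
Some signal in the support of the prior satisfies the same bound.
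\end{proof}

\begin{remark}\label{rem_outer}
The coordinates outside $(\min\Lambda,\max\Lambda]$ matter only in Step 2. They may be
replaced by any fixed square-summable values with
$\theta_i^2\ge3\tau\varepsilon^2/2$ for $i\le\min\Lambda$ and
$\theta_i^2\le\tau\varepsilon^2/2$ for $i>\max\Lambda$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor_minimax}]
Let $\cS$ be a set of $M$ points as in the statement. Every point of $\cD$ is within $n$
of $\cS$, so $\cD$ splits into at most $4M$ sets of diameter at most $n/2$. In each of
them, apply Theorem \ref{th_upper} at a point that maximizes $\rho_n(\theta,\cdot)$. The
mean of $e^{\rho_n^2(\theta,D)/(400\sigma^2)}$ is then at most $12M$, and likewise for
$\hat d$. Jensen's inequality gives the upper bound. The set
$\cL=\cD\cap[\tilde d-n,\tilde d+n]$ contains at most two points of $\cS$, so it meets at
most three cells. Theorem \ref{th_lower} with $\gamma=1/2$ gives the lower bound.
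\end{proof}

\begin{proof}[Proof of Theorem \ref{th_exact}]
We start with \eqref{exact_up}. Consider the points $d\in\cD$ with
$\rho^2(\theta,d)\ge(1+\delta)\varrho_M^2$. At most $\log_2M$ of them are less than $M$,
and by Theorem \ref{th_upper} these contribute $o(1)$. For $d\ge M$, use \eqref{compare}
with $t=d$, $\cE=\cD$, $I=\{d\}$ and $w_B=\min\{|a_B-\tau|/(2+4\tau),\zeta\}$, where
$\zeta>0$ is a small constant. Here $R=1$, and the first bound in \eqref{mgf} gives
\[
\log\EE_\theta e^T\le-\Big(\frac1{1+2\zeta}-\frac1{2(1-2\zeta)}\Big)
\sum\nolimits_B|B|w_B|a_B-\tau| .
\]
If $w_B=\zeta$ for some block, the same holds for the first block of its family, whose
length is at least $d/2$. The right side is then at most $-\zeta^2M/4$. Otherwise all
blocks satisfy
\[
w_B|a_B-\tau|=\frac{4\tau+O(\zeta)}{2+4\tau}(\sqrt{a_B}-\sqrt\tau)^2 ,
\]
and by \eqref{repair} the right side is at most
$-(1-O(\zeta))\rho^2(\theta,d)/(2+\tau^{-1})$. For small $\zeta$ and large $M$, we get
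$\EE_\theta e^T\le M^{-1-\delta/2}$ in both cases. Summing over $d$ proves
\eqref{exact_up} and its analogue for $\hat d$.

For \eqref{exact_low}, we use a prior under which most large dimensions are bad, while
rare, hidden exceptions rule out all small dimensions. Fix $\gamma\in(0,1)$ with
$(1-\gamma)^6>1-\delta$, and $r\in\NN$ with $2^{-r/2}\le\gamma/5$. Put
\[
G=\lfloor M/(2r)\rfloor,\qquad j_g=M-(G-g)r\quad(0\le g\le G),\qquad
a^2=4\tau(1-\gamma)^4\varrho_M^2 .
\]
Let $I_j=(2^{j-1},2^j]$ and $C_g=(2^{j_{g-1}},2^{j_g}]$. Let $\omega_1,\ldots,\omega_G$
be independent Bernoulli variables with mean $p=M^{-1}\log M$. Take $\theta_i=\sqrt\tau$
for $i\le2^{j_0}$ and $\theta_i=0$ for $i>2^M$. For $j_0<j\le M$, let the vectors
$\theta_{I_j}$ have independent uniform directions, and norms determined by
\[
F(2^j)=-a(2^{j/2}-2^{j_0/2})
+(1+\gamma)a\sum_{g=1}^G\omega_g2^{j_g/2}\frac{|C_g\cap[1,2^j]|}{|C_g|}.
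\]
This is possible for large $M$, because it requires
$\|\theta_{I_j}\|^2=\tau|I_j|+O(a|I_j|^{1/2})$ and $j_0\ge M/2$.

\emph{Large dimensions.} Let $d\in\cD\cap C_g$ with $g>G/2$ and
$\omega_g=\omega_{g-1}=0$. By the choice of $r$, $F(d)\le-(1-\gamma)a\sqrt d$. Put
$k=2^{j_0}$. Then $\|\theta_{(k,d]}\|^2=\tau(d-k)+F(d)$, whereas every $\theta'\in\Theta_d$
has $\|\theta'_{(k,d]}\|^2\ge\tau(d-k)$. Hence
\begin{equation}\label{large}
\rho^2(\theta,d)\ge\frac{F(d)^2}{4\tau d}\ge(1-\gamma)^6\varrho_M^2 .
\end{equation}

\emph{Small dimensions.} Let $d\le2^{j_{\lfloor G/2\rfloor}}$, so that
$F(d)\le3a2^{j_{\lfloor G/2\rfloor}/2}$. Suppose that $\theta+z\in\Theta_d$ with
$\|z\|\le\varrho_M$. If $g>3G/4$ and $\omega_g=1$, then
$F(2^{j_g})\ge\gamma a2^{j_g/2}$. For large $M$ we have
$\|\theta_{I_j}\|^2\le\tau2^j$ for all $j$, and so
\[
\tfrac12\gamma a2^{j_g/2}\le F(2^{j_g})-F(d)
\le2\sqrt\tau\sum\nolimits_{j\le j_g}2^{j/2}\|z_{I_j}\|+\|z\|^2 .
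\]
Thus $\sum_{j\le j_g}2^{(j-j_g)/2}\|z_{I_j}\|\ge\gamma a/(8\sqrt\tau)$. By Young's
convolution inequality, the squares of these sums over different $g$ add up to at most
$12\|z\|^2$. The number of $g>3G/4$ with $\omega_g=1$ is therefore bounded by a constant
depending only on $\gamma$. But this number is binomial with mean tending to infinity.
Hence, with prior probability tending to one, $\rho(\theta,d)\ge\varrho_M$ for all small
dimensions $d$.

\emph{The exceptions cannot be found.} By rotation invariance, the variables
$\|X_{I_j}\|^2$, $j_0<j\le M$, are sufficient for $\omega$. They are independent given
$\omega$. With $k=|I_j|$ and $\nu=\|\theta_{I_j}\|^2$, each is distributed as
$\chi^2_{k-1}+\nu+2\sqrt\nu\,\xi+\xi^2$, with an independent standard normal $\xi$.
Replacing $\chi^2_{k-1}$ by a normal variable with the same mean and variance changes this
law by $O(k^{-1/2})$ in total variation. So does, after that, replacing $\xi^2$ by $1$, as
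one sees by conditioning on $\xi$. Changing the resulting variance to $(2+4\tau)k$ costs
$O(ak^{-1/2})$. These errors sum to $o(1)$. We may thus assume that the statistics have
the laws $\mathrm N(k+\nu,(2+4\tau)k)$.

In this experiment, $\omega_g$ is observed through an independent unit-variance normal
variable whose mean is shifted by $\mu\omega_g$, where
\[
\mu^2=\frac{(1+\gamma)^2a^2}{(2+4\tau)(1-2^{-r})}\le2(1-\gamma)\log M .
\]
The posterior probability $\Pi_g$ of $\omega_g=1$ is at most $2p$ times the likelihood
ratio. Hence
\[
\sum_g\EE\Pi_g^{1+\gamma}=p\sum_g\EE[\Pi_g^\gamma\,|\,\omega_g=1]
\le2Mp^{1+\gamma}e^{\gamma(1+\gamma)\mu^2/2}
\le2(\log M)^{1+\gamma}M^{-\gamma^3}\to0 ,
\]
and so $\EE\max_g\Pi_g\to0$. For any estimator $\tilde d$, the probability that
$\tilde d\in C_g$ for some $g>G/2$ with $\omega_g+\omega_{g-1}\ge1$ is at most
$2\EE\max_g\Pi_g+o(1)$. Together with \eqref{large} and the bound for small dimensions,
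this proves \eqref{exact_low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_oneside}]
For $t<n$, let $V_{t,n}$ be the Euclidean distance from $(X_{t+1},\ldots,X_n)$ to the set
\[
\Big\{(z_{t+1},\ldots,z_n):\ \sum\nolimits_{i=t+1}^kz_i^2\le(1+\tau)(k-t)
\text{ for }t<k\le n\Big\},
\]
and put $\lambda_n=4\sqrt{\log_2(2n)}+\sqrt{2\log(n^2/\alpha)}$. In the manner of Lepski
\cite{Lep}, let $\check t$ be the smallest $t$ with $V_{t,n}\le\lambda_n$ for all $n>t$.
It exists, since $\hat d$ has this property. Let $\check d$ be the smallest maximizer of
$S$ over $\{1,\ldots,\check t\}$.

First let $t=d_\tau$. Apply Lemma \ref{lem_blocks} to $(X_1,\ldots,X_n,0,\ldots)$, with
$\cE=\{t,\ldots,n\}$ and $1+\tau$ in place of $\tau$. For a block $B$ with right endpoint
$k$, monotonicity gives $0<a_B-1-\tau\le(S(k)-S(t))/(k-t)$. Group the blocks according to
$2^l\le k-t<2^{l+1}$. The blocks in one group have total length less than $2^{l+1}$, so
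\[
V_{t,n}^2\le\frac1{4(1+\tau)}\sum_{0\le l\le\log_2n}2^{1-l}
\max_{0<k-t<2^{l+1}}\big(S(k)-S(t)\big)_+^2 .
\]
Since $t=d_\tau$, the variable $S(k)-S(t)$ has nonpositive mean and variance at most
$(2+4\tau)(k-t)$. Doob's inequality gives $\EE_\theta V_{t,n}^2\le16\log_2(2n)$. As
$V_{t,n}$ is a $1$-Lipschitz function of $X$, Gaussian concentration yields
$\PP_\theta(V_{t,n}>\lambda_n)\le\alpha/n^2$. Summing over $n\ge2$, we find that
$\check d\le\check t\le d_\tau$ with probability at least $1-\alpha$.

Now let $n=d_\tau$ and fix $t\le n$. Take the blocks of Lemma \ref{lem_blocks} for
$\theta$, $t$ and $\cE=\NN$, which lie in $[1,n]$, and the weights \eqref{weights}. On the
event $\{\check d=t,\check t\le n\}$ there is $z\in\mathbb R^n$ within $\lambda_n$ of
$(X_1,\ldots,X_n)$, with $z_i=X_i$ for $i\le t$, such that $t$ maximizes
$\sum_{i\le k}(z_i^2-1-\tau)$ over $1\le k\le n$. By \eqref{abel}, the statistic $T$
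computed from $z$ is nonnegative. On the right blocks use
\[
-wz_i^2\le-\frac w{1+w}X_i^2+(z_i-X_i)^2 .
\]
With $\tilde w_B=w_B/(1+w_B)$ for right blocks and $\tilde w_B=w_B$ for left blocks, we
obtain
\[
0\le\lambda_n^2+\sum\nolimits_B\big(\tilde w_BY_B+(1+\tau)|B|w_B^2\big).
\]
By Markov's inequality, \eqref{mgf} and \eqref{gain} with zero margin, the probability of
this is at most
\[
\exp\Big\{\lambda_n^2+\sum\nolimits_B|B|w_B
\big(-\tfrac{64}{99}|a_B-\tau|+5(1+\tau)w_B\big)\Big\}
\le\exp\Big\{\lambda_n^2-\frac{\rho^2(\theta,t)}{400\sigma^2}\Big\}.
\]
Sum over those $t\le n$ with
$\rho^2(\theta,t)>400\sigma^2(\lambda_n^2+\log(n/\alpha))$. The total is at most $\alpha$.
Since $\lambda_n^2$ is at most an absolute constant times $\log(2n/\alpha)$, the theorem
follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_smooth}]
On $T_s(Q)$ we have $N(\theta)\le1+Q/(\tau\varepsilon^2)$, so Corollary \ref{cor_local}
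gives the upper bound.

For the lower bound put $b_i=2sQi^{-2s-1}$, and let $d_0$ be the largest $i$ with
$b_i\ge3\tau\varepsilon^2$. Apply Theorem \ref{th_lower} with $\gamma=1/2$,
$\cL=\{\tilde d\}$ and $\cS=\NN\cap(d_0-\sqrt{d_0},d_0]$, so that
$\log M\asymp\log(1/\varepsilon)$. For small $\varepsilon$, Remark \ref{rem_outer} allows
us to take $\theta_i^2=b_i$ for $i\le\min\Lambda$ and $\theta_i^2=b_i/7$ for
$i>\max\Lambda$. Then $\theta_i^2\le b_i$ for all $i$, so $\theta\in T_s(Q)$. Also
$\theta_i^2\ge b_i/7$ outside $\cS$, and
\[
\sum\nolimits_{i=m}^{\lceil R_0m\rceil}b_i\ge(1-R_0^{-2s})Qm^{-2s}.
\]
Terms with $i\in\cS$ occur in this sum only if $m\asymp d_0$, and they then contribute
$O(d_0^{-2s-1/2})=o(m^{-2s})$. Hence, for small $\varepsilon$, all signals in the support
of the prior belong to $\Theta_{ss}$.
\end{proof}

\end{document}
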